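\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\real}[1]{\mathbb{R}^{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\LARGE \bf Input Estimation in Unknown Linear Systems with Gaussian Process Noise under Arbitrary Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study input estimation when the system, the controller and the law of the sensor noise are all unknown. The system is linear, time-varying, partially observed and of unknown order. Its initial state and process noise are Gaussian and excite all outputs. The controller is any measurable function of the recorded outputs so far. We prove that the law of the outputs determines the system's response to the inputs if and only if the sensor noise has no independent Gaussian coordinate before the last time step. For a memoryless controller, under rank conditions, the inputs are then determined up to affine changes of coordinates.

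We also give an explicit estimator. Suppose that the horizon is fixed, that the sensor channels have independent, bounded, non-degenerate noise, and that the state noise correlates consecutive outputs. Then the estimator turns any one-step output predictor into an equally accurate estimate of this response, up to logarithms and a parametric term. For Lipschitz controllers it attains the minimax rate up to logarithms. If the input-output map is known and causally invertible, the same rate holds for \emph{Learning-from-Observations}.
\end{abstract}

\section{INTRODUCTION}

In input estimation, a learner sees the outputs of a dynamical system and must recover the signal that drove it. In \emph{Learning-from-Observations} (LfO), this signal comes from an expert's controller, and the learner wants the controller itself \cite{liu,torabi}.

Curi, Levy and Krause \cite{curi} connected the two problems. Their expert applies an unknown function of the noisy output, their noise laws are unknown, and their estimator balances bias and variance within one episode. They take the system as known, on the grounds that the problem is otherwise ill-posed. They also leave open how more data would improve the estimated inputs and the learned controller.

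The difficulty is easy to see. An output can be predicted from earlier outputs for two reasons: the state remembers past noise, and the expert reacts to past measurements. An unrestricted expert can shift the conditional mean of the next output by any amount, so this mean cannot separate the two effects.

However, the expert cannot change the \emph{shape} of the conditional law. We show that, for Gaussian process noise and non-Gaussian sensor noise, the conditional variance and skewness reveal how much of the conditional mean is due to noise. The remainder is the response to the inputs.

\textbf{Our Contributions:}
We consider a finite horizon and a linear system with Gaussian initial state and process noise that excite all outputs. The learner records the same measurements that the expert uses.

First, we characterize identifiability when the matrices, the order, the covariances, the sensor law and the controller are all unknown. The response to the inputs is identifiable exactly when the sensor noise has no independent Gaussian coordinate before the last step (Theorem~\ref{thm:id}). The controller may be discontinuous and may use its whole history.

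Second, we reduce the estimation of this response to one-step prediction (Theorem~\ref{thm:red}). Here we need bounded, non-degenerate, independent sensor channels and a correlation condition on the state noise.

Third, under the same conditions, suppose that the expert is a Lipschitz function of its last $k$ outputs in $\real{n}$. Then the minimax error from $M$ episodes is $M^{-1/(kn+2)}$ up to logarithms (Theorem~\ref{thm:rate}). Knowing the system and the noise laws would not improve the exponent. Corollary~\ref{cor:lfo} gives the resulting LfO guarantee for a known input-output map.

\subsection{Related Work}
Unbiased minimum variance filters \cite{kitanidis,gillijns} and the estimator of \cite{curi} need the system matrices. They treat each episode separately, so their error does not vanish as episodes accumulate. Classical closed-loop identification \cite{gustavsson} allows an unknown system but uses measured inputs.

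Identifiability of latent actions has been studied for finite action sets. Lachapelle \cite{lachapelle} proves it for deterministic transitions and points to deterministic policies as a failure case. Schur \cite{schur} shows that one demonstrator does not suffice in general and uses several. We have one deterministic demonstrator and continuous actions. Work on confounded imitation \cite{swamy,bo} assumes that the actions are recorded.

The use of non-Gaussianity for identification comes from independent component analysis \cite{comon} and linear causal models \cite{hoyer}. The closest result we know is by Lewbel, Schennach and Zhang \cite{lewbel}. They identify a linear triangular system of two equations, without instruments, unless a latent variable is Gaussian. This corresponds to two scalar outputs and a linear expert. Our expert is an arbitrary function, so the outputs are not linear mixtures of independent variables. Hidden signals can also be identified under unknown additive noise \cite{gassiat}, but there the signal is independent of the noise, which feedback rules out.

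Lemma~\ref{lem:moments} below is a form of Tweedie's formula and its higher-order versions \cite{efron,dytso}. Masreliez \cite{masreliez} used the first two orders for filtering with a known model. We use these known identities in the opposite direction, to recover the model.

\section{BACKGROUND AND PROBLEM STATEMENT}

\subsection{Mathematical Notation}
We write $y_{<t}=(y_0,\dots,y_{t-1})$. The norm $\|\cdot\|$ is the Euclidean norm of the entries of a vector, matrix or tensor, and $\partial_v$ is the derivative along $v$. For a symmetric $j$-tensor $D$ and a matrix $U$, the symmetric tensor $D[U]$ is given by $D[U](\theta,\dots,\theta)=D(U\theta,\dots,U\theta)$. Constants count as Gaussian variables.

\subsection{Input Estimation in Unknown Linear Systems}
An episode consists of the outputs $y_0,\dots,y_T\in\real{n}$ of
\begin{equation}
\left\{\begin{aligned}
x_{t+1}&=A_tx_t+B_tu_t+\epsilon_t\\
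y_t&=C_tx_t+\nu_t .
\end{aligned}\right. \label{eq:sys}
\end{equation}
The matrices and the dimensions of $x_t$ and $u_t$ are unknown. Let $\Phi_{(t,i)}=A_{t-1}\cdots A_i$ and $G_{t,i}=C_t\Phi_{(t,i+1)}B_i$, and put $\bar y_t=C_t\Phi_{(t,0)}\E x_0$. Then
\begin{equation}
y_t=\varphi_t+\xi_t,\qquad \xi_t=z_t+\nu_t, \label{eq:split}
\end{equation}
where
\begin{align*}
\varphi_t&=\bar y_t+\textstyle\sum_{i<t}G_{t,i}u_i,\\
z_t&=C_t\Phi_{(t,0)}(x_0-\E x_0)+\textstyle\sum_{i<t}C_t\Phi_{(t,i+1)}\epsilon_i .
\end{align*}
We call $\varphi$ the \emph{forced response}. It is the output that the same inputs would produce without noise.

\begin{assumption}[Input Functions]\label{as:input}
The inputs are $u_t=f_t(y_0,\dots,y_t)$ for unknown measurable functions $f_t$.
\end{assumption}

\begin{remark}\label{rem:shear}
It follows that $\varphi_t=\varphi_t(y_{<t})$. The map $y\mapsto\xi=y-\varphi(y)$ is a bijection, and it preserves Lebesgue measure by Fubini's theorem. Conditioning on $y_{<t}$ is the same as conditioning on $\xi_{<t}$.
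\end{remark}

\begin{assumption}[System Noise]\label{as:noise}
The vectors $x_0,\epsilon_t,\nu_t$ are mutually independent and their laws are unknown. The vectors $x_0$ and $\epsilon_t$ are Gaussian, $\E\epsilon_t=0$, $\E\nu_t=0$ and $\E\|\nu_t\|^3<\infty$. The covariance $\Gamma$ of $(z_0,\dots,z_T)$ is nonsingular.
\end{assumption}

\begin{remark}\label{rem:realize}
The last condition holds if $C_0x_0$ and all $C_{t+1}\epsilon_t$ have nonsingular covariances. We call a system, controller and noise laws that satisfy both assumptions a \emph{model}. Every nonsingular $\Gamma$ and every family $\varphi_t(y_{<t})$ come from a model. To see this, let the state store $(z_0,\dots,z_T)$ and the last input, initialize the latter at $\varphi_0$, and take $u_t=\varphi_{t+1}$.
\end{remark}

\begin{definition}[Identifiability]
The forced response of a model is \emph{identifiable} if every model with the same output law has the same functions $\varphi_0,\dots,\varphi_T$ almost everywhere.
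\end{definition}

\begin{definition}[Gaussian Coordinate]
A random vector has a \emph{Gaussian coordinate} if, after some invertible linear map, its first entry is Gaussian and independent of the others.
\end{definition}

For scalar noise this just means that it is Gaussian. A bounded vector with nonsingular covariance has no Gaussian coordinate.

\section{IDENTIFIABILITY OF THE INPUTS}

\subsection{Moments of the Prediction Error}
Fix $t\ge1$ and put $d=tn$. Let $p$ be the density of $\xi_{<t}$ on $\real{d}$, and define
\[
\ell=\log p,\quad J=\Cov(z_{<t})^{-1},\quad V=\Cov(z_{<t},z_t).
\]
We suppress the index $t$ in these objects. If $q$ is the law of $\nu_{<t}$, then
\begin{equation}
p(s)\propto e^{-s^\top Js/2}\int e^{s^\top J\nu-\nu^\top J\nu/2}\,q(d\nu). \label{eq:density}
\end{equation}
After normalization, the measure under the integral is the law of $\nu_{<t}$ given $\xi_{<t}=s$. The function $\ell$ is smooth and bounded above, and
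\begin{equation}
\begin{aligned}
\nabla\ell(s)&=-Js+J\,\E[\nu_{<t}\mid s],\\
\nabla^2\ell(s)&=-J+J\Cov(\nu_{<t}\mid s)J\succeq-J .
\end{aligned}\label{eq:hess}
\end{equation}
Its higher derivatives are the conditional cumulants of $J\nu_{<t}$.

Let $m_t(y_{<t})$ be the mean of $y_t$ given $y_{<t}$, and let $r_t=y_t-m_t$. Both are determined by the output law.

\begin{lemma}\label{lem:moments}
There are constant tensors $S_2,S_3$ such that
\begin{align}
\varphi_t&=m_t+V^\top\nabla\ell(\xi_{<t}), \label{eq:mean}\\
\E[r_t^{\otimes j}\mid y_{<t}]&=S_j+\nabla^j\ell(\xi_{<t})[-V],\quad j=2,3. \label{eq:cum}
\end{align}
\end{lemma}

\begin{proof}
Tilting the Gaussian law of $z$ by $e^{\theta^\top z_t}$ shifts $z_{<t}$ by $V\theta$. Therefore
\[
\log\E[e^{\theta^\top z_t}\mid\xi_{<t}=s]=\tfrac12\theta^\top\Cov(z_t)\theta+\ell(s-V\theta)-\ell(s).
\]
Differentiating at $\theta=0$ gives the conditional cumulants of $z_t$. The independent term $\nu_t$ adds a constant to each of them, which is zero for the mean. The term $\varphi_t$ changes only the mean. Cumulants of orders two and three are central moments.
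\end{proof}

Suppose that $\xi_{<t}$ has been recovered. Then $\ell$ is known, and by \eqref{eq:mean} the function $\varphi_t$ is known up to the matrix $V$. The controller does not appear in \eqref{eq:cum}, so it remains to decide when \eqref{eq:cum} determines $V$.

\subsection{Characterization}

\begin{lemma}\label{lem:rigid}
Let $v,v'\in\real{d}$ and $w=v-v'$. Suppose that $\partial_v^2\ell-\partial_{v'}^2\ell$ and $\partial_v^3\ell-\partial_{v'}^3\ell$ are constant. Then $\partial_w\ell$ is linear. If $w\ne0$, some $\nu_i$ with $i<t$ has a Gaussian coordinate.
\end{lemma}

\begin{proof}
We may assume $w\neq0$. By the first hypothesis,
\[
\partial_w\partial_{v'}^2\ell=\partial_w\partial_v^2\ell=\partial_v^3\ell-\partial_{v'}^3\ell .
\]
The right side is constant. It is zero, because $\partial_v^2\ell$ is bounded below by \eqref{eq:hess}. Every monomial of $(\partial_v-\partial_{v'})^3$ contains $\partial_v^2$ or $\partial_{v'}^2$, so $\partial_w^4\ell=0$. On each line parallel to $w$, the function $\partial_w^2\ell$ is thus affine and bounded below, hence constant. For $\sigma\perp w$ we can write
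\[
\ell(\tau w+\sigma)=-\alpha(\sigma)\tau^2+\beta(\sigma)\tau+\gamma(\sigma)
\]
with smooth coefficients. Since $\ell$ is bounded above, $\alpha\ge0$.

By \eqref{eq:hess}, the Hessian in $\sigma$ is bounded below uniformly in $\tau$. Dividing by $\tau^2$ and letting $\tau\to\infty$ shows that $\alpha$ is concave. A nonnegative concave function on a vector space is constant. Dividing next by $|\tau|$ and letting $\tau\to\pm\infty$ gives $\nabla^2\beta=0$. Hence $\partial_w\ell$ is affine. Both $\xi_{<t}$ and $\nabla\ell(\xi_{<t})$ have mean zero, so $\partial_w\ell(s)=-a^\top s$ for some $a$. Here $a\neq0$, since a density cannot be constant along $w$.

Let $\chi$ and $\chi_i$ be the characteristic functions of $\xi_{<t}$ and $\nu_i$. The Fourier transform of $\partial_wp=-(a^\top s)p$ is $\partial_a\chi(\omega)=-(w^\top\omega)\chi(\omega)$. Also
\[
\chi(\omega)=e^{-\omega^\top J^{-1}\omega/2}\textstyle\prod_{i<t}\chi_i(\omega_i).
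\]
Choose a time $i$ with $a_i\neq0$, and set the other blocks of $\omega$ to zero. With $b=(w-J^{-1}a)_i$, we get $\partial_{a_i}\chi_i(\omega)=-(b^\top\omega)\chi_i(\omega)$ on $\real{n}$. Integration gives
\[
\chi_i(\omega+\tau a_i)=\chi_i(\omega)\exp\!\big(-\tau b^\top\omega-\tfrac12\tau^2b^\top a_i\big).
\]
So $a_i^\top\nu_i$ is Gaussian with variance $b^\top a_i$. If this variance is zero, it is a constant coordinate. Otherwise $a_i$ and a basis of $b^\perp$ form a basis of $\real{n}$. Taking $\omega\in b^\perp$ in the last display then proves the required independence.
\end{proof}

\begin{theorem}\label{thm:id}
Let Assumptions~\ref{as:input} and~\ref{as:noise} hold.
\begin{enumerate}
\item[(a)] If two models have the same output law, then $y-\varphi'(y)=R\,(y-\varphi(y))$ almost everywhere, for a block lower triangular matrix $R$ with identity diagonal blocks.
\item[(b)] The forced response of a model is identifiable if and only if none of $\nu_0,\dots,\nu_{T-1}$ has a Gaussian coordinate.
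\end{enumerate}
\end{theorem}

\begin{proof}
Regard $\xi$ and $\xi'$ as functions of the common output $y$. At time zero, both equal $y_0-\E y_0$. Suppose that $\xi'_{<t}=R\xi_{<t}$, with $R$ as in (a). Since $\det R=1$, we have $\ell'(Rs)=\ell(s)$. Thus Lemma~\ref{lem:moments} holds for the second model with $\ell$ and $\xi_{<t}$ unchanged and with $U=R^{-1}V'$ in place of $V$.

The left side of \eqref{eq:cum} is the same in both models. Since $p>0$ and $\ell$ is smooth, $\nabla^j\ell[V]-\nabla^j\ell[U]$ is constant on $\real{d}$ for $j=2,3$. Apply Lemma~\ref{lem:rigid} to each pair of corresponding columns of $V$ and $U$. Together with \eqref{eq:mean}, it shows that
\[
\xi'_t-\xi_t=\varphi_t-\varphi'_t=(V-U)^\top\nabla\ell(\xi_{<t})
\]
is linear in $\xi_{<t}$. This proves (a) by induction. If no $\nu_i$ with $i<T$ has a Gaussian coordinate, the lemma gives $U=V$ at every step. Then $\varphi'=\varphi$.

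Conversely, let $a^\top\nu_i$ be a Gaussian coordinate, with $i<T$. Write $\nu_i=b\,a^\top\nu_i+\nu_i'$, where $a^\top b=1$ and $\nu'_i$ is independent of $a^\top\nu_i$. Put $z'_i=z_i+b\,a^\top\nu_i$, so that $a^\top z'_i=a^\top\xi_i$. For any $h\ne0$ in $\real{n}$, set
\[
z'_T=z_T+h\,a^\top z'_i,\qquad \varphi'_T=\varphi_T-h\,a^\top(y_i-\varphi_i),
\]
and leave all other terms unchanged. The vector $z'$ is Gaussian, has nonsingular covariance, and is independent of $\nu'$. By Remark~\ref{rem:realize}, this defines a model. It has the same outputs, but $\varphi'_T\neq\varphi_T$ almost surely.
\end{proof}

Once $\varphi$ is known, input estimation is a noiseless problem. If $\bar y$ and the block matrix $(G_{t,i})$ are known and the latter has full column rank, all inputs are recovered exactly. For the memoryless experts of \cite{curi}, these need not be known.

\begin{corollary}\label{cor:blind}
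Consider two models with the same output law and with memoryless controllers $u_i=f_i(y_i)$. In each, suppose that $\mathcal G_i=[G_{i+1,i};\dots;G_{T,i}]$ has full column rank and that $u_i$ is not confined to an affine hyperplane, for all $i<T$. Suppose that in the first model no $\nu_i$ with $i<T$ has a Gaussian coordinate. Then there are invertible matrices $R_i$ and vectors $c_i$ such that
\[
u'_i=R_iu_i+c_i\ \text{ a.s.},\qquad \mathcal G'_i=\mathcal G_iR_i^{-1}.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:id}, $\sum_{i<t}(G_{t,i}f_i-G'_{t,i}f'_i)(y_i)$ is constant for Lebesgue almost every $y$. The terms depend on different variables, so each is constant. Hence $\mathcal G_iu_i-\mathcal G'_iu'_i$ is constant. The affine hull of the support of $\mathcal G_iu_i$ is a translate of the range of $\mathcal G_i$, and likewise for the second model. So the two matrices have the same range, and both are injective.
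\end{proof}

This ambiguity is a choice of coordinates for the inputs. Thus the system's input-output map and its inputs can be recovered together.

\section{FROM PREDICTION TO INPUT ESTIMATION}

For finite samples we need a quantitative condition.

\begin{assumption}[Conditioning]\label{as:cond}
For a known $L\ge1$:
\begin{enumerate}
\item[(i)] $\Gamma\succeq L^{-1}I$ and $\|\Gamma\|\le L$;
\item[(ii)] the entries of each $\nu_t$ are independent, lie in $[-L,L]$, and have variance at least $L^{-1}$;
\item[(iii)] for $1\le t\le T$, each row of $\Cov(z_{t-1},z_t)$ has norm at least $L^{-1}$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:bounds}
The sensor noise may be discrete, asymmetric, and different at each time. From now on, $K$ and $c$ denote positive constants that depend only on $(n,T,L)$. By \eqref{eq:hess}, $\|\nabla\ell(s)\|\le K(1+\|s\|)$. Each derivative of $\ell$ of order at least two is bounded, uniformly over the models that satisfy the assumption. In particular, $\|r_t\|\le K(1+\|\xi\|)$ by \eqref{eq:mean}, and $\xi$ has sub-Gaussian tails.
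\end{remark}

\subsection{Estimator Architecture}
Write $D_j=\nabla^j\ell(\xi_{<t})$. For $U\in\real{d\times n}$ define
\begin{equation}
\Psi(U)=\Big(\Cov\big(D_j,\ r_t^{\otimes j}-D_j[-U]\big)\Big)_{j=2,3}, \label{eq:psi}
\end{equation}
where $\Cov$ lists the covariances of all pairs of entries. This is a cubic polynomial in $U$, and $\Psi(V)=0$ by \eqref{eq:cum}.

The estimator receives predictors $\hat m_t(y_{<t})$, trained in any way on separate data, and $M$ independent episodes. It splits these into $2T$ batches of size $\lfloor M/2T\rfloor$. Let $\lambda=\log M$ and $\hat\varphi_0=\hat m_0$, and write $\hat\xi_i=y_i-\hat\varphi_i(y_{<i})$. For $t=1,\dots,T$ it takes four steps.

\begin{enumerate}
\item On a new batch, compute the empirical characteristic function $\hat\chi$ of $\hat\xi_{<t}$, and set
\[
\hat p(s)=(2\pi)^{-d}\int_{\|\omega\|\le\lambda}e^{-\mathrm{i}\omega^\top s}\hat\chi(\omega)\,d\omega .
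\]
\item For $j=1,2,3$, let $\hat D_j(s)$ be the projection of $\nabla^j\log\hat p(s)$ onto the ball of radius $\lambda^2$. Set $\hat D_j(s)=0$ where $\hat p(s)\le0$.
\item On another new batch, form the empirical version $\hat\Psi$ of \eqref{eq:psi}. Use $\hat D_j(\hat\xi_{<t})$ for $D_j$. For $r_t$, use the projection of $y_t-\hat m_t$ onto the ball of radius $\lambda$. Let $\hat V$ minimize $\|\hat\Psi(U)\|$ over $\|U\|\le L$.
\item Return $\hat\varphi_t=\hat m_t+\hat V^\top\hat D_1(\hat\xi_{<t})$.
\end{enumerate}

The estimator fits neither a state-space model nor a controller class. The dimension of its only optimization problem does not depend on $M$.

\subsection{Error Bound}
We first show that $V$ is a simple zero of $\Psi$. This does not follow from Theorem~\ref{thm:id}, and it is where Assumption~\ref{as:cond}(iii) is used.

\begin{proposition}\label{prop:stable}
Under Assumptions~\ref{as:input}--\ref{as:cond}, $\|\Psi(U)\|\ge c\|U-V\|$ whenever $\|U\|\le L$.
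\end{proposition}

\begin{proof}
We use the following observation twice. A linear combination of the entries of $D_j$ that is uncorrelated with all of them has variance zero. It is therefore constant as a function on $\real{d}$.

\emph{Uniqueness.} If $\Psi(U)=0$, the observation shows that $\nabla^j\ell[V]-\nabla^j\ell[U]$ is constant for $j=2,3$. The sensor noise has no Gaussian coordinate, so $U=V$ by Lemma~\ref{lem:rigid}.

\emph{Injectivity of the derivative.} Suppose that the derivative of $\Psi$ at $V$ vanishes in a direction $W\ne0$. By the observation, $V^\top\nabla^2\ell\,W+W^\top\nabla^2\ell\,V$ is constant. Denote the scalar entries of $\nu_{<t}$ by $\nu[1],\dots,\nu[d]$ and their laws by $q_i$. Let $a_i,b_i\in\real{n}$ be the rows of $JV$ and $JW$. By \eqref{eq:density} and \eqref{eq:hess},
\begin{equation}
\sum_{i,j}\Cov_\eta(\nu[i],\nu[j])\,(a_ib_j^\top+b_ja_i^\top) \label{eq:field}
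\end{equation}
does not depend on $\eta\in\real{d}$. Here the covariance is under the law proportional to
\[
e^{\eta^\top\nu-\nu^\top J\nu/2}\textstyle\prod_iq_i(d\nu[i]).
\]

Fix an index set $S$, and let $\eta_i\to+\infty$ for all $i\notin S$. Each such $\nu[i]$ concentrates at the top of its support. The remaining entries converge to a law of the same form, with matrix $J_{SS}$. Taking $S=\emptyset$ shows that \eqref{eq:field} is zero. For general $S$, the sum restricted to $i,j\in S$ therefore vanishes under the limit law. Note that $ab^\top+ba^\top\neq0$ when $a,b\neq0$. Taking $S=\{i\}$ thus shows that the sets
\[
I_a=\{i:a_i\ne0\},\qquad I_b=\{i:b_i\ne0\}
\]
are disjoint. The set $I_b$ is nonempty, because $W\ne0$.

Join $i$ and $j$ by an edge when $J_{ij}\ne0$. Both $J$ and $J^{-1}$ are block diagonal over the components of this graph. By Assumption~\ref{as:cond}(iii), each entry of $z_{<t}$ is correlated with an entry at the next time. So every component contains an entry of time $t-1$, and the corresponding row of $V$ is nonzero. The diagonal blocks of $J$ are invertible, so every component meets $I_a$.

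Let $S=(i_0,\dots,i_k)$ be a shortest path from $I_a$ to $I_b$. It has no chords, and its interior vertices lie in neither set. Only one term of \eqref{eq:field} survives, so $\Cov(\nu[i_0],\nu[i_k])=0$ under the limit law.

Under that law the entries along the path form a Markov chain. For consecutive vertices $i,j$, the law of $\nu[j]$ given $\nu[i]=\tau$ is proportional to $e^{-J_{ij}\tau u}\mu(du)$, for a measure $\mu$ equivalent to $q_j$. If $h$ is continuous and strictly monotone, then
\[
\frac{d}{d\tau}\E[h(\nu[j])\mid\tau]=-J_{ij}\Cov\big(\nu[j],h(\nu[j])\mid\tau\big)
\]
is nonzero and of constant sign. By induction along the path, $\E[\nu[i_k]\mid\nu[i_0]]$ is strictly monotone. Hence the covariance of the endpoints is nonzero, a contradiction.

\emph{Uniformity.} The admissible parameters $(\Gamma,q_1,\dots,q_d)$ form a compact set, with the weak topology on laws. We have $\Psi(U)=\big(\Cov(D_j,D_j[-V]-D_j[-U])\big)_{j}$. Its coefficients are continuous in the parameters, by \eqref{eq:density}, Remark~\ref{rem:bounds} and dominated convergence.

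If the claim failed, there would be a sequence of parameters and matrices $U\ne V$ with $\|\Psi(U)\|/\|U-V\|\to0$. Pass to a subsequence along which the parameters, $U$ and $(U-V)/\|U-V\|$ converge. If $U\neq V$ in the limit, uniqueness fails. If $U=V$ in the limit, injectivity fails.
\end{proof}

In the next statements, errors are evaluated on a fresh episode, and expectations also cover the training data.

\begin{theorem}\label{thm:red}
Let Assumptions~\ref{as:input}--\ref{as:cond} hold. Suppose that $\E\|\hat m_t-m_t\|\le e$ for all $t$. Then, for $M\ge K$ and all $t\le T$,
\[
\E\|\hat\varphi_t-\varphi_t\|\le K(\log M)^K\big(e+M^{-1/2}\big).
\]
\end{theorem}

The estimator does not need to know $e$, and the controller need not have any regularity.

\begin{proof}
Put $\delta=e+M^{-1/2}$, and write $a\lesssim b$ for $a\le K\lambda^Kb$. The claim holds at $t=0$, since $\varphi_0=m_0$. Assume inductively that $\E\|\hat\xi_{<t}-\xi_{<t}\|\lesssim\delta$.

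\emph{Step 1.} The batch is new, so for $\|\omega\|\le\lambda$,
\[
\E|\hat\chi(\omega)-\chi(\omega)|\le\lambda\,\E\|\hat\xi_{<t}-\xi_{<t}\|+KM^{-1/2}.
\]
Also $|\chi(\omega)|\le e^{-\|\omega\|^2/(2L)}$. Hence the frequencies beyond $\lambda$ contribute at most $K/M$ to $p$ and its first three derivatives. By Fourier inversion,
\[
\Delta:=\max_{0\le j\le3}\sup_s\|\nabla^j\hat p(s)-\nabla^jp(s)\|
\]
satisfies $\E\Delta\lesssim\delta$.

\emph{Step 2.} Let $\|s\|\le\lambda+1$ and $1\le j\le3$. By Remark~\ref{rem:bounds}, $\|\nabla^j\ell(s)\|\le\lambda^2$ and $\|\nabla^jp(s)\|/p(s)\lesssim1$. We claim that
\begin{equation}
\|\hat D_j(s)-\nabla^j\ell(s)\|\lesssim\Delta/p(s). \label{eq:point}
\end{equation}
If $p(s)\le2\Delta$, this holds because the left side is at most $2\lambda^2$. Otherwise $\hat p(s)\ge p(s)/2$, and the ratios $\nabla^j\hat p/\hat p$ differ from $\nabla^jp/p$ by $\lesssim\Delta/p(s)$. Logarithmic derivatives are polynomials in these ratios, and the projection does not increase the error. This proves \eqref{eq:point}.

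On a fresh episode, consider the event that $\|\xi_{<t}\|\le\lambda$ and $\|\hat\xi_{<t}-\xi_{<t}\|\le1/\lambda$. On it, $p(\hat\xi_{<t})\ge c\,p(\xi_{<t})$ by the bound on $\nabla\ell$. Since $\nabla^j\ell$ is Lipschitz,
\[
\|\hat D_j(\hat\xi_{<t})-D_j\|\lesssim\Delta/p(\xi_{<t})+\|\hat\xi_{<t}-\xi_{<t}\|.
\]
The episode is independent of $\Delta$. The expectation of $\mathbf 1\{\|\xi_{<t}\|\le\lambda\}/p(\xi_{<t})$ is the volume of a ball of radius $\lambda$. So this event contributes $\lesssim\delta$ to the expected error.

Off the event, the error is at most $\lambda^2+K(1+\|\xi_{<t}\|)$. Markov's inequality and the tails of $\xi$ show that this also contributes $\lesssim\delta$. Thus
\begin{equation}
\E\|\hat D_j(\hat\xi_{<t})-D_j\|\lesssim\delta,\qquad j=1,2,3. \label{eq:score}
\end{equation}

\emph{Step 3.} The coefficients of $\hat\Psi$ are empirical covariances of variables of size $\lesssim1$. Replace $\hat D_j(\hat\xi_{<t})$ by $D_j$ and $\hat m_t$ by $m_t$. By \eqref{eq:score} and the hypothesis, this changes the coefficients by $\lesssim\delta$ in expectation. The sampling error is $\lesssim M^{-1/2}$, and removing the projection of $r_t$ costs at most $K/M$. Hence
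\[
\E\sup_{\|U\|\le L}\|\hat\Psi(U)-\Psi(U)\|\lesssim\delta .
\]
Since $\|V\|\le L$ and $\Psi(V)=0$, the norm $\|\Psi(\hat V)\|$ is at most twice this supremum. Proposition~\ref{prop:stable} gives $\E\|\hat V-V\|\lesssim\delta$.

\emph{Step 4.} By \eqref{eq:mean},
\begin{align*}
\|\hat\varphi_t-\varphi_t\|\le{}&\|\hat m_t-m_t\|+\lambda^2\|\hat V-V\|\\
&+L\|\hat D_1(\hat\xi_{<t})-D_1\| .
\end{align*}
The expectation is $\lesssim\delta$. Since $\hat\xi_t-\xi_t=\varphi_t-\hat\varphi_t$, the induction is complete.
\end{proof}

\subsection{Extensions and Limits}

\textbf{Gaussian Sensors:} When $C_t=I$, the two noises can exchange roles. We have
\[
y_{t+1}=(A_ty_t+B_tu_t)+(\nu_{t+1}-A_t\nu_t)+\epsilon_t .
\]
Let the $\nu_t$ be Gaussian with nonsingular covariances. Let $x_0$ and the $\epsilon_t$ have finite third moments and no Gaussian coordinate. This is again of the form \eqref{eq:split}, so Theorem~\ref{thm:id} identifies $A_ty_t+B_tu_t$. If $A_t$ is known, it identifies $B_tu_t$.

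\textbf{Role of the Assumptions:} Under partial observation, the law of the state noise cannot be left unrestricted. Moreover, the scalar memoryless rate $M^{-1/3}$ of the next section fails without the correlation condition.

\begin{proposition}\label{prop:limits}
(a) If $x_0$ may have any centered law, the inputs need not be identifiable. This holds even for a known system and known non-Gaussian sensor noise.

(b) Without Assumption~\ref{as:cond}(iii), and for $L$ large enough, every estimator has worst-case error at least $cM^{-1/6}$. This holds even for $n=T=1$ and Lipschitz controllers.
\end{proposition}

\begin{proof}
(a) Take $x_t\in\real{2}$ with $y_t=x_t[1]+\nu_t$ and $x_{t+1}=(x_t[2]+u_t,\,0)+\epsilon_t$. Let $\nu_t$ have density $e^{-|\nu|}/2$, and set $u_t=0$ for $t\ge1$.

In the first model, $x_0[1]$ has the standard normal density $\gamma$, and $x_0[2]$ is independent with the logistic density $h$. The input is $u_0=g(y_0)$, where $g\ne0$ is smooth, odd and supported in $[-1,1]$. The pair $(y_0,\,x_0[2]+u_0)$ has density $\pi(y,s)=p(y)h(s-g(y))$, where $p-p''=\gamma$. Since $h'/h$ and $h''/h$ are bounded,
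\[
(1-\partial_y^2)\pi=h(s-g(y))\big[\gamma(y)+O(\|g\|_{C^2})\mathbf 1\{|y|\le1\}\big].
\]
For small $g$ this is a centered probability density. Its convolution in $y$ with the sensor law is $\pi$. In the second model, give $x_0$ this density and set $u_0=0$. The pair $(y_0,x_1)$ has the same law in both models, and hence so do the outputs.

(b) Take scalar systems with $A=\pm v$, $B=C=1$, $x_0\sim N(0,1)$ and $\epsilon_0\sim N(0,1-v^2)$. Let the sensor noise be uniform on $[-1,1]$, and let $u_0=\mp v\,\E[x_0\mid y_0]$, which is Lipschitz by \eqref{eq:hess}. Then
\[
y_1=\epsilon_0+\nu_1\pm v\zeta,\qquad \zeta=\E[\nu_0\mid y_0]-\nu_0 .
\]
Given $y_0$, the variables $\pm v\zeta$ are bounded by $2v$ and share their first two moments. Let $\gamma_v$ be the density of $\epsilon_0$. By Taylor's theorem, the conditional densities of $\epsilon_0\pm v\zeta$ differ at $s$ by at most $Kv^3(1+|s|^3)e^{Kv|s|}\gamma_v(s)$. Each is at least $ce^{-Kv|s|}\gamma_v(s)$. So the $\chi^2$ divergence per episode is $O(v^6)$. The forced responses differ by at least $cv$ in mean absolute value. Le Cam's two-point bound with $v=cM^{-1/6}$ finishes the proof.
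\end{proof}

\section{APPLICATIONS}

\subsection{Input Estimation}
Fix $1\le k\le T$. Let $\mathcal M_k$ contain the models that satisfy Assumptions~\ref{as:input}--\ref{as:cond} and the following bounds. Each $f_t$ is an $L$-Lipschitz function of at most the last $k$ outputs, and $\|f_t(0)\|$, $\|G_{t,i}\|$ and $\|\bar y_t\|$ are at most $L$. The order of the system is unrestricted. The case $k=1$ is the controller class of \cite{curi}, without its smoothness in time.

\begin{theorem}\label{thm:rate}
From $M\ge K$ episodes, one estimator achieves
\[
\max_{t\le T}\E\|\hat\varphi_t-\varphi_t\|\le K(\log M)^KM^{-1/(kn+2)}
\]
on all of $\mathcal M_k$. Conversely, fix a system and noise laws from $\mathcal M_k$ with $G_{T,T-1}\ne0$, and reveal them to the learner. There is $c_0>0$ such that every estimator of the function $\varphi_T$ has error at least $c_0M^{-1/(kn+2)}$ for some admissible controller.
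\end{theorem}

\begin{proof}
\emph{Upper bound.} We train predictors on half of the episodes. By \eqref{eq:mean},
\[
m_t(y)=\varphi_t(y)-V^\top\nabla\ell\big(y_{<t}-\varphi_{<t}(y)\big).
\]
We cover these functions in the supremum norm on $\|y_{<t}\|\le\lambda$. Recall that a bounded class of functions of smoothness $a$ on a $b$-dimensional unit ball has metric entropy $O(h^{-b/a})$ at scale $h$ \cite{kt}.

Each $\varphi_i$ is a sum of at most $T+1$ Lipschitz functions of at most $kn$ variables. These have entropy $\lesssim h^{-kn}$. The function $V^\top\nabla\ell$ is evaluated on a ball of radius $K\lambda$ in $\real{d}$. By Remark~\ref{rem:bounds}, it is Lipschitz and its derivatives up to order $d$ are $\lesssim1$ there. So these functions have entropy $\lesssim h^{-1}$. Hence the possible $m_t$ have an $h$-net whose size has logarithm $\lesssim h^{-kn}$.

Extend the net functions by zero outside the ball, and clip the entries of the target $y_t$ at $\pm\lambda^2$. Since $\|y\|\le K(1+\|\xi\|)$, both changes cost at most $K/M$ in mean square. Least squares over the net, entry by entry, satisfies the oracle inequality for finite classes \cite[Thm.~7.1]{gyorfi}. Its squared error is at most twice the best in the class, plus a constant times the squared range times $(1+\log\text{size})/M$. Thus
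\[
\E\|\hat m_t-m_t\|^2\lesssim h^2+h^{-kn}/M .
\]
Take $h=M^{-1/(kn+2)}$ and apply Theorem~\ref{thm:red} to the other half.

\emph{Lower bound.} Choose a unit vector $b$ with $G_{T,T-1}b\ne0$. Let $u_t=0$ for $t<T-1$, and let $u_{T-1}=b\,g(y_{T-k},\dots,y_{T-1})$ for a scalar Lipschitz function $g$. Reveal $z_{<T}$ and all the sensor noise as well. The only remaining observation that depends on $g$ is
\[
y_T-\bar y_T-\nu_T-\E[z_T\mid z_{<T}].
\]
It equals $G_{T,T-1}b\,g$ plus independent non-degenerate Gaussian noise. This is Lipschitz regression in dimension $kn$, with a design density bounded above and below on the unit cube. Its minimax $L^1$ error is at least of order $M^{-1/(kn+2)}$ \cite{stone}.
\end{proof}

\subsection{Learning-from-Observations}
To act on the system, the learner must know what its own inputs do. Suppose now that $\bar y_t$ and $G_{t,i}$ are known, that $\|G_{t,i}\|\le L$, and that $G_{t+1,t}^\top G_{t+1,t}\succeq L^{-1}I$. The noise laws remain unknown. Define recursively
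\[
\hat f_t=G_{t+1,t}^\dagger\Big(\hat\varphi_{t+1}-\bar y_{t+1}-\sum_{i<t}G_{t+1,i}\hat f_i\Big),
\]
where $\dagger$ denotes the pseudo-inverse. This is a function of $y_0,\dots,y_t$, so it is a causal controller.

\begin{corollary}\label{cor:lfo}
Under these conditions and those of Theorem~\ref{thm:red}, let $P$ and $\hat P$ be the output laws of \eqref{eq:sys} under the expert and under $\hat f$. Then the input error $\E\|\hat f_t-f_t\|$ on expert episodes and the expected total variation distance $\E\,\mathrm{TV}(P,\hat P)$ are at most $K(\log M)^K(e+M^{-1/2})$. On $\mathcal M_k$, both can be made at most $K(\log M)^KM^{-1/(kn+2)}$.
\end{corollary}

\begin{proof}
The expert satisfies the same recursion with $\varphi$ in place of $\hat\varphi$. The input bound follows by induction from Theorem~\ref{thm:red}.

Let $\tilde\varphi$ be the forced response of $\hat f$, and put $\rho=\varphi(y)-\tilde\varphi(y)$. On expert episodes, $\E\|\rho\|\lesssim\delta$. Let $\ell$ now be the log density of the whole vector $\xi$, to which Remark~\ref{rem:bounds} also applies. By Remark~\ref{rem:shear}, $P$ and $\hat P$ have densities $e^{\ell(y-\varphi(y))}$ and $e^{\ell(y-\tilde\varphi(y))}$. Therefore
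\begin{align*}
\mathrm{TV}(P,\hat P)&=\E_P\big(1-e^{\ell(\xi+\rho)-\ell(\xi)}\big)_+\\
&\le\E_P\min\big\{1,\ K(1+\|\xi\|+\|\rho\|)\|\rho\|\big\}.
\end{align*}
The integrand is $\lesssim\|\rho\|$ when $\|\xi\|\le\lambda$. The opposite event has probability at most $K/M$. For $\mathcal M_k$, use the predictors of Theorem~\ref{thm:rate}.
\end{proof}

In particular, for any task whose success is defined by the outputs, the success probabilities of the learner and the expert differ on average by at most this bound.

\section{CONCLUSION}
For linear systems with non-degenerate Gaussian state noise under output feedback, we determined when the response to the inputs can be recovered with no knowledge of the system or the controller. The only obstruction is a Gaussian coordinate of the sensor noise. Under Assumption~\ref{as:cond}, estimating this response reduces to predicting the next output, and the rate for Lipschitz experts is minimax up to logarithms.

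Our bounds are for many episodes of a fixed length. Their constants come from a compactness argument, and both the constants and the powers of the logarithm may grow quickly with the horizon. Learning from one long trajectory and non-linear plants are not covered.

\end{document}
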